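\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\T}{^{\rm T}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Short Proofs for Sparse Logistic Regression\\ with a Weakly Convex Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shen and Gu characterized the local minima of logistic regression with the
minimax concave penalty when the concavity of the penalty exceeds the curvature
of the loss. We prove their characterization in two paragraphs of elementary
calculus, under a weaker hypothesis. It follows from two tangent inequalities:
the loss lies above its tangent planes, and the objective lies strictly below
its tangent lines on suitable coordinate segments. The proof uses no
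subdifferentials, no second order optimality conditions, and no auxiliary
$\ell_0$ problem. We also give short proofs of their nonconvexity and proximal
gradient convergence theorems for general weakly convex penalties.
\end{abstract}

\section{Introduction}

Logistic regression fits a linear classifier to feature vectors
$x^{(1)},\ldots,x^{(N)}\in\reals^d$ with labels $y^{(i)}\in\{0,1\}$ by
minimizing the loss
\[
l(\theta)=\sum_{i=1}^N\Big[\log\big(1+\exp(\theta\T x^{(i)})\big)
-y^{(i)}\theta\T x^{(i)}\Big]\geq 0 .
\]
When only a few features are expected to matter, one adds a penalty $J$ with a
weight $\beta>0$, which gives the problem
\begin{equation}\label{main}
\mbox{minimize}\quad f(\theta)=l(\theta)+\beta J(\theta),
\qquad J(\theta)=\sum_{j=1}^d F(\theta_j).
\end{equation}
Shen and Gu \cite{SG} studied \eqref{main} for weakly convex $F$. Their theory
of local optimality ends in a necessary and sufficient condition for the minimax
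concave penalty \cite[Theorem~6]{SG}. They do not label any theorem as the main
one, and we take this characterization as the main theorem. Their other two
headline results, on nonconvexity and on convergence, are proved here as well.

\subsection{Contribution and outline}

The three proofs are independent of one another, and none relies on a result of
\cite{SG} or of the other cited papers.
\begin{itemize}
\item In Section~\ref{sec:model} we obtain the nonconvexity theorem
\cite[Theorem~1]{SG} from the monotonicity of one ratio. We also show that the
general sufficient condition used in the original proof of the main theorem is
false as stated, which is a reason to avoid it.

\item In Section~\ref{sec:method} we prove the convergence theorem
\cite[Theorem~5]{SG} by a single estimate for both stepsize rules. This shortens
the original proof and fills a gap in its backtracking case. The descent
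inequality behind the estimate is known, and we claim no new mechanism there.

\item In Section~\ref{sec:specific} we prove the main theorem. One observation
about one-sided slopes gives the whole necessity part, boundary cases included,
and one line gives sufficiency. This is the principal simplification. It can be
read directly after the notation below.
\end{itemize}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm and the operator norm. The data
matrix is $X=(x^{(1)},\ldots,x^{(N)})$, and $X_j$ is its $j$th row, so that
$\|X_j\|\leq\|X\|$. The sigmoid $\sigma(t)=1/(1+e^{-t})$ satisfies
$0<\sigma'=\sigma(1-\sigma)\leq 1/4$. Hence
\begin{equation}\label{hess}
0\preceq\nabla^2 l(\theta)
=\sum_{i=1}^N\sigma'(\theta\T x^{(i)})\,x^{(i)}(x^{(i)})\T
\preceq\tfrac14XX\T .
\end{equation}
In particular $l$ is convex, and $\nabla l$ is Lipschitz with constant
$L=\|X\|^2/4$. The set of subgradients of a convex function $G$ at $\theta$ is
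$\partial G(\theta)$.

\section{Related works}

\subsection{Second order optimality conditions}

The proof of the main theorem in \cite{SG} has three parts. A sufficient
condition (their Theorem~2) and a necessary condition (their Theorem~3) are
first established, using critical points of a difference of convex functions
and one-sided second order expansions. These conditions do not match, so a
further perturbation argument is needed to exclude a zero coordinate with
$|\nabla l(\theta)_j|=\beta$.

The earlier conditions of Fan and Lv \cite[Theorem~1]{FL} for concave penalized
likelihoods leave the same case undecided. Their sufficient condition also
requires the active features to be linearly independent, which the main theorem
does not.

\subsection{Exact relaxations of the $\ell_0$ penalty}

The work closest to our argument is the theory of exact continuous relaxations.
It was developed for least squares by Soubies, Blanc-F\'eraud and Aubert
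\cite{SBA15,SBA17}, and for other losses, including the logistic loss, by
Essafri, Calatroni and Soubies \cite{ECS24,ECS25}. Their penalties include the
minimax concave penalty. The idea of using strict concavity along each
coordinate comes from this theory, as does the coordinatewise form of the
curvature hypothesis; see \cite[Theorem~9]{ECS24} and \cite[Theorem~2]{ECS25}.
In \cite{ECS24} local minimizers are described by computing the Clarke critical
points and comparing the problem with its $\ell_0$ counterpart. We keep only the
concavity and read the optimality conditions from it directly.

\subsection{Proximal gradient methods}

A sufficient decrease inequality for thresholding iterations in generalized
linear models, with a fixed stepsize, was proved by She \cite[Theorem~1]{She}.
Bayram \cite{Bay} gives the inequality for a weakly convex proximal step that we
rederive below (his Lemma~3), and proves descent when the total cost is convex
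(his Proposition~7). The backtracking test is the one used by Beck and Teboulle
\cite{BT}.

\subsection{Weakly convex penalties}

The penalties in \cite{SG} are taken from Chen and Gu \cite{CG}.

\begin{definition}\label{def}
A function $F:\reals\to[0,\infty)$ is admissible if it is even, $F(0)=0$,
$F\not\equiv0$, $F$ is nondecreasing on $[0,\infty)$, $F(t)/t$ is nonincreasing
on $(0,\infty)$, and there is a smallest $\zeta>0$ for which
$H(t)=F(t)+\zeta t^2$ is convex.
\end{definition}

We assume throughout that $F$ is admissible. Then
$G(\theta)=J(\theta)+\zeta\|\theta\|^2$ is convex, and $J$ is continuous.

\section{Logistic regression with a general weakly convex penalty}
\label{sec:model}

\subsection{Convexity}

\begin{theorem}[{\cite[Theorem~1]{SG}}]
If $X$ has rank less than $d$, then $f$ is not convex.
\end{theorem}

\begin{proof}
Take $u\neq0$ with $X\T u=0$, so that $l(tu)$ is constant in $t$. Suppose that
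$f$ is convex. Then $J(tu)$ is convex in $t$ and vanishes at $0$, so
$J(tu)/t=\sum_jF(t|u_j|)/t$ is nondecreasing for $t>0$. Every summand is
nonincreasing, hence constant. A coordinate with $u_j\neq0$ now gives
$F(t)=F(1)|t|$. This function is convex, so there is no smallest $\zeta>0$ in
Definition~\ref{def}, a contradiction.
\end{proof}

\subsection{Local optimality conditions}

Suppose that $H$ has one-sided second derivatives wherever it is differentiable.
For a point $\theta^*$ near which $f$ is smooth, \cite[Theorem~2]{SG} asserts
that $\nabla f(\theta^*)=0$ and $H''(\theta_j^*)\geq2\zeta$ for all $j$ imply
local optimality. This can fail when equality holds. Let
\[
F(t)=\begin{cases}
|t|-t^2+|t|^3/3,& |t|\leq 3/2,\\
|t|/4,& |t|>3/2.
\end{cases}
\]
The two pieces have equal values and slopes at $3/2$. On $(0,3/2)$ we have
$F'(t)=(t-1)^2\geq0$, the ratio $F(t)/t=1-t+t^2/3$ decreases, and $\inf F''=-2$.
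So $F$ is admissible with $\zeta=1$, and $H''(1)=2\zeta$.

Take two samples, both equal to $(1,-1)$, with labels $0$ and $1$. Then
$\nabla f(1,1)=0$, but for $t$ near $1$
\[
f(t,t)-f(1,1)=\tfrac23\beta(t-1)^3 ,
\]
so $(1,1)$ is not a local minimum. The statement of the main theorem is not
affected, as Section~\ref{sec:specific} shows.

\section{Convergence of the proximal gradient method}
\label{sec:method}

In this section subscripts count iterations. From any $\theta_0$, the method
computes for $k\geq1$
\begin{equation}\label{alg}
\theta_k\in\argmin_u\Big\{\beta J(u)+\nabla l(\theta_{k-1})\T u
+\frac{1}{2\alpha_k}\|u-\theta_{k-1}\|^2\Big\}.
\end{equation}
A minimizer exists because $J$ is continuous and nonnegative. We denote the step
and the linearization error by
\[
s_k=\theta_k-\theta_{k-1},\qquad
R_k=l(\theta_k)-l(\theta_{k-1})-\nabla l(\theta_{k-1})\T s_k .
\]

\begin{theorem}[{\cite[Theorem~5]{SG}}]\label{thm:conv}
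Suppose that the stepsizes follow one of these rules.
\begin{itemize}
\item Constant: $\alpha_k=\alpha$, where $1/\alpha>\|X\|^2/8+\beta\zeta$.
\item Backtracking: $0<\alpha_0<1/(2\beta\zeta)$, $0<\eta<1$, and $\alpha_k$ is
the first of $\alpha_{k-1},\eta\alpha_{k-1},\eta^2\alpha_{k-1},\ldots$ for which
$R_k\leq\|s_k\|^2/(2\alpha_k)$.
\end{itemize}
Then $f(\theta_k)$ is nonincreasing and convergent, $s_k\to0$, and there are
$g_k\in\partial G(\theta_k)$ such that
\[
r_k:=\beta g_k-2\beta\zeta\theta_k+\nabla l(\theta_k)\to0 .
\]
\end{theorem}

\begin{remark}
The constant rule in \cite{SG} also requires $1/\alpha>2\beta\zeta$, which makes
\eqref{alg} strongly convex. We do not need this. For backtracking, \cite{SG}
deduces $r_k\to0$ from the fact that $1/\alpha_k$ is nondecreasing. That step
needs an upper bound on $1/\alpha_k$, which is supplied below.
\end{remark}

\begin{proof}
By \eqref{hess}, every trial step has $R_k\leq L\|s_k\|^2/2$. Backtracking
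therefore never reduces a stepsize with $\alpha L\leq1$. So it terminates, and
$\underline\alpha=\inf_k\alpha_k>0$ under both rules.

The function minimized in \eqref{alg} is $\beta G+q$ with $q$ quadratic. Its
first order condition\footnote{By minimality and the convexity of $G$, for any
$u$ and $0<t\leq1$ we have
$0\leq t\beta(G(u)-G(\theta_k))+q(\theta_k+t(u-\theta_k))-q(\theta_k)$.
Divide by $t$ and let $t\downarrow0$.}
$-\nabla q(\theta_k)\in\beta\,\partial G(\theta_k)$ gives
$g_k\in\partial G(\theta_k)$ with
\begin{equation}\label{foc}
\beta g_k-2\beta\zeta\theta_k=-\nabla l(\theta_{k-1})-s_k/\alpha_k .
\end{equation}
In terms of $J$, the inequality $G(\theta_{k-1})\geq G(\theta_k)-g_k\T s_k$
reads
$J(\theta_{k-1})-J(\theta_k)\geq-(g_k-2\zeta\theta_k)\T s_k-\zeta\|s_k\|^2$.
With \eqref{foc} this gives
\[
f(\theta_{k-1})-f(\theta_k)
\geq\Big(\frac1{\alpha_k}-\beta\zeta\Big)\|s_k\|^2-R_k
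\geq c\,\|s_k\|^2 ,
\]
where $c=1/\alpha-\beta\zeta-L/2>0$ for the constant rule and
$c=1/(2\alpha_0)-\beta\zeta>0$ for backtracking. Since $f\geq0$, the values
$f(\theta_k)$ decrease to a limit and $s_k\to0$. Finally, by \eqref{foc},
\[
\|r_k\|=\|\nabla l(\theta_k)-\nabla l(\theta_{k-1})-s_k/\alpha_k\|
\leq(L+1/\underline\alpha)\|s_k\|\to0 .\qedhere
\]
\end{proof}

\section{The minimax concave penalty and its local minima}
\label{sec:specific}

Let $\zeta>0$ and $\tau=1/(2\zeta)$. The minimax concave penalty of Zhang
\cite{Zhang} is
\begin{equation}\label{mcp}
F(t)=\begin{cases}
|t|-\zeta t^2,& |t|\leq\tau,\\
1/(4\zeta),& |t|>\tau .
\end{cases}
\end{equation}
It is differentiable at every $t\neq0$. This includes $t=\pm\tau$, where both
pieces have slope zero.

\begin{theorem}[Main theorem]\label{thm:main}
Let $F$ be given by \eqref{mcp}, and suppose that
\begin{equation}\label{hyp}
\beta\zeta>\tfrac18\max_j\|X_j\|^2 .
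\end{equation}
Then $\theta^*$ is a local minimum of $f$ if and only if every coordinate $j$
satisfies one of the following:
\begin{itemize}
\item[(a)] $\theta_j^*=0$ and $|\nabla l(\theta^*)_j|<\beta$;
\item[(b)] $|\theta_j^*|>\tau$ and $\nabla l(\theta^*)_j=0$.
\end{itemize}
\end{theorem}

\begin{remark}
The hypothesis of \cite[Theorem~6]{SG} is $\beta\zeta>\|X\|^2/8$. It implies
\eqref{hyp}, so Theorem~\ref{thm:main} contains that result in full. The two
thresholds differ by a factor of $d$ when all rows of $X$ are equal.
\end{remark}

\begin{remark}
The constant $1/8$ cannot be lowered. Take $d=N=1$, $x^{(1)}=y^{(1)}=1$ and
$\beta=1/2$. Near zero,
$f(t)-f(0)=(|t|-t)/2+(1/8-\beta\zeta)t^2+O(t^4)$. If $\beta\zeta<1/8$, then $0$
is a local minimum although $|l'(0)|=\beta$.
\end{remark}

\begin{proof}
Write $a=\nabla l(\theta^*)$.

\emph{Sufficiency.} Let $Z=\{j:\theta_j^*=0\}$. For $j\notin Z$ we have $a_j=0$,
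and $F$ is constant near $\theta_j^*$. Since $l$ lies above its tangent plane,
all sufficiently small $h$ satisfy
\[
f(\theta^*+h)-f(\theta^*)
\geq\sum_{j\in Z}\big(a_jh_j+\beta F(h_j)\big)
\geq\sum_{j\in Z}|h_j|\big(\beta-|a_j|-\beta\zeta|h_j|\big)\geq0 .
\]

\emph{Necessity.} Fix $j$, and let $\varphi(t)$ be the value of $f$ at
$\theta^*$ with its $j$th coordinate replaced by $t$. Then $t^*=\theta_j^*$ is a
local minimum of $\varphi$. By \eqref{hess} and \eqref{hyp},
$\varphi''(t)\leq\|X_j\|^2/4-2\beta\zeta<0$ for $0<|t|<\tau$, so $\varphi$ is
strictly concave on each of the closed intervals $[-\tau,0]$ and $[0,\tau]$. A
strictly concave function lies strictly below its tangents, so it decreases in
any direction in which its initial slope is nonpositive. Therefore \emph{if one
of these intervals contains $t^*$, every directional derivative of $\varphi$ at
$t^*$ pointing into that interval is strictly positive}. If $t^*=0$, these
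derivatives are $\beta+a_j$ and $\beta-a_j$, which gives (a). If $t^*\neq0$,
then $\varphi$ is differentiable at $t^*$ and $\varphi'(t^*)=0$, so $t^*$ lies
in neither interval. Thus $|t^*|>\tau$ and $a_j=\varphi'(t^*)=0$, which is (b).
\end{proof}

\section{Conclusion}

The local minima of logistic regression with a sufficiently concave minimax
penalty are determined by the convexity of the loss and the strict concavity of
the objective on two intervals in each coordinate. Because the intervals are
closed, the same observation excludes the points $0<|\theta_j|<\tau$, the
junctions $|\theta_j|=\tau$, and a zero coordinate with
$|\nabla l(\theta)_j|=\beta$. The proof applies without change to any twice
differentiable convex loss whose Hessian has all diagonal entries less than
$2\beta\zeta$.

\begin{thebibliography}{99}

\bibitem{SG}
X.~Shen and Y.~Gu, ``Nonconvex sparse logistic regression with weakly convex
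regularization,'' arXiv:1708.02059, 2017.

\bibitem{FL}
J.~Fan and J.~Lv, ``Non-concave penalized likelihood with NP-dimensionality,''
arXiv:0910.1119, 2009.

\bibitem{SBA15}
E.~Soubies, L.~Blanc-F\'eraud, and G.~Aubert, ``A continuous exact $\ell_0$
penalty (CEL0) for least squares regularized problem,'' \emph{SIAM Journal on
Imaging Sciences}, vol.~8, no.~3, 2015.

\bibitem{SBA17}
E.~Soubies, L.~Blanc-F\'eraud, and G.~Aubert, ``A unified view of exact
continuous penalties for $\ell_2$-$\ell_0$ minimization,'' \emph{SIAM Journal on
Optimization}, vol.~27, no.~3, 2017.

\bibitem{ECS24}
M.~Essafri, L.~Calatroni, and E.~Soubies, ``Exact continuous relaxations of
$\ell_0$-regularized criteria with non-quadratic data terms,''
arXiv:2402.06483, 2024.

\bibitem{ECS25}
M.~Essafri, L.~Calatroni, and E.~Soubies, ``Box-constrained $\ell_0$
Bregman-relaxations,'' arXiv:2503.15083, 2025.

\bibitem{She}
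Y.~She, ``An iterative algorithm for fitting nonconvex penalized generalized
linear models with grouped predictors,'' arXiv:0911.5460, 2009.

\bibitem{Bay}
\.{I}.~Bayram, ``On the convergence of the iterative shrinkage/thresholding
algorithm with a weakly convex penalty,'' arXiv:1510.07821, 2015.

\bibitem{BT}
A.~Beck and M.~Teboulle, ``A fast iterative shrinkage-thresholding algorithm for
linear inverse problems,'' \emph{SIAM Journal on Imaging Sciences}, vol.~2,
no.~1, pp.~183--202, 2009.

\bibitem{CG}
L.~Chen and Y.~Gu, ``The convergence guarantees of a non-convex approach for
sparse recovery,'' \emph{IEEE Transactions on Signal Processing}, vol.~62,
no.~15, pp.~3754--3767, 2014.

\bibitem{Zhang}
C.-H.~Zhang, ``Nearly unbiased variable selection under minimax concave
penalty,'' \emph{The Annals of Statistics}, vol.~38, no.~2, pp.~894--942, 2010.

\end{thebibliography}

\end{document}
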